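# Gelfand Meets AdaGrad: The Price of an Unknown Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive method competes with a matrix that dominates every Hessian of a convex objective, and its guarantee charges the trace of that matrix. We determine what a given dominating matrix $M$ actually costs. On a ball of any well-structured geometry, the number of gradients needed for accuracy $\epsilon$ is, up to logarithms, the least $k$ for which the $k$th Gelfand width of the ball, measured by $M$, is at most $k\sqrt\epsilon$. The lower bound holds for each $M$, against randomized methods that know $M$. One deterministic method attains it for every $M$ without knowing any of them, including matrices outside the preconditioner algebra. Thus $k$ hidden directions of large curvature cost only $\tilde O(k)$ additional queries, even for constrained, non-quadratic problems. We deduce the minimax rate under adaptive smoothness for every algebra. It can beat $1/T^2$, because a second acceleration horizon lies at the dimension of the commutant. For one-sided Shampoo geometry, the rate beyond that horizon is $d_R^2/T^3$ up to logarithms, until $T$ reaches the dimension.

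## 1 Introduction

Adaptive methods are analysed against a matrix they never see. Suppose $f$ is convex and $\nabla^2f\preceq H$ everywhere, for some $H$ in a well-structured preconditioner set $\mathcal H$. Then $O(R\sqrt{\operatorname{Tr}H/\epsilon})$ gradients minimize $f$ to accuracy $\epsilon$ on the ball of radius $R$ of the associated norm. This is Theorem 5.1 of *Grothendieck Meets Adam* (Anonymous; GMA below); see also Kovalev (2026).

The least admissible trace is the adaptive smoothness. GMA shows that it exceeds the standard smoothness through two factors, the block size of the algebra and the rotation of the curvature. It also proves that rotation must be paid in the worst case on a box. A worst case, however, says little about an individual dominating matrix, and the best such matrix need not belong to the algebra. What does one particular majorant cost, and does it cost more when it is hidden?

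**One majorant, many widths.** Let $B$ be the unit ball, and let $M\succeq0$ dominate all Hessians. Discard $k$ directions and record the largest curvature that remains:

$$\omega_k(M)=\min_{\operatorname{codim}E\le k}\ \max_{h\in E\cap B}h^\top Mh .$$

This is a squared Gelfand width. Theorem 2.1 states that

$$\text{queries needed for accuracy }\epsilon\;=\;\tilde\Theta\Big(\min_{k\ge1}\big\{k+R\sqrt{\omega_k(M)/\epsilon}\big\}\Big),\tag{1}$$

whether or not $M$ is known. Accelerated descent in the metric $M$ corresponds to discarding nothing, and the centre-of-gravity method to discarding everything.

**Why the two terms add.** If $E$ and $M$ were known, one could run a cutting-plane method on the discarded directions and call an accelerated method at each of its steps. That would multiply the two terms of (1). We use a single potential that integrates over the directions found to be stiff and minimizes over the others, so progress on either kind of direction is never lost. Steps that fail are used to learn the metric. The learning rule forces these steps to form, up to logarithms, a globally budgeted probe in the sense of GMA. A determinant then shows that there are few of them.

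**Consequences.** The block size is not a cost of optimization. Convex quadratics and binary logistic regression admit acceleration with the *standard* smoothness constant in every algebra. The trace is not the right price either. The minimax rate under adaptive smoothness depends on how many parameters a preconditioner needs on a $k$-dimensional corner of its algebra (Theorem 6.1).

**Related work.** Well-structured sets come from Xie et al. (2025; 2026). The accelerated bounds for unknown majorants that we know of all charge the trace (Ene et al., 2021; Xie et al., 2026; Kovalev, 2026; GMA). For unconstrained quadratics, conjugate gradients removes outlying eigenvalues at additive cost (Axelsson & Lindskog, 1986). Liu et al. (2023) obtain Euclidean rates that depend on the spectrum, for quadratics and under Hessian regularity. Jiang & Mokhtari (2023) improve on $1/T^2$ once $T$ exceeds the dimension. Loginov et al. (2026) improve classical rates when the domain is small for the known norm that measures smoothness.

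Our outer loop is an accelerated level method (Lan, 2015). Updating a model only after a smoothness test fails follows Karmarkar et al. (2025). Weights driven by movement are due to Ene et al. (2021), and Lemma 4.2 is related to Lemma 3.3 of Xie et al. (2026). Our potential is a weighted form of the Wills functional (Hadwiger, 1975). Intrinsic volumes were used as search potentials by Paes Leme & Schneider (2018). The hard instances adapt the smoothed maxima of Guzmán & Nemirovski (2015) and the random signs of Braun et al. (2017). The contributions here are the two-sided law (1), the method that attains it, and the resulting rates for all algebras.

## 2 One majorant, many widths

**Spectral norms.** Call a norm on $\mathbb R^d$ *spectral of size $D$* if $\|x\|=\|\iota(x)\|_{\rm op}$ for a linear injection $\iota$ into the symmetric $D\times D$ matrices. Then $d\le D^2$. Write $B$ for its unit ball and $\|\cdot\|_*$ for its dual norm. Every symmetric polytope with $2D$ facets is such a ball.

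**Well-structured norms are spectral.** Let $\mathcal H$ be the positive cone of a unital, transpose-closed matrix algebra $\mathcal K$, and put
$$\|x\|_{\mathcal H}^2=\sup\{x^\top Hx:H\in\mathcal H,\ \operatorname{Tr}H\le1\}.$$
The structure theorem (GMA, Lemma B.5) identifies $x$ isometrically with a list of matrices $X_i\in\mathbb F_i^{b_i\times n_i}$, where $\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}$. The algebra $\mathcal K=\bigoplus_i\mathbb M_{b_i}(\mathbb F_i)$ acts on the left. Put $q_i=\dim_{\mathbb R}\mathbb F_i$ and $r_i=q_in_i$.

A *line* of component $i$ is a projection $X_i\mapsto aa^*X_i$ with $a$ a unit vector. It has real rank $r_i$. Every $H\in\mathcal H$ is a nonnegative combination of orthogonal lines, so
$$\|x\|_{\mathcal H}=\max_i\frac{\|X_i\|_{\rm op}}{\sqrt{r_i}}=\|\iota(x)\|_{\rm op},\qquad \iota(x)=\bigoplus_i\frac1{\sqrt{r_i}}\begin{pmatrix}0&X_i\\X_i^*&0\end{pmatrix}.\tag{2}$$
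Here $X_i$ is read as a real-linear map, and $D=\sum_iq_i(b_i+n_i)\le2d$.

**Majorants.** All objectives are convex and $C^1$ on $\mathbb R^d$. A matrix $M\succeq0$ is a *majorant of $f$ along a subspace $E$* if
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12h^\top Mh\qquad(x\in\mathbb R^d,\ h\in E).$$
Let $\mathcal F_M$ be the class of functions with majorant $M$ along $\mathbb R^d$. For $C^2$ functions, this means $\nabla^2f\preceq M$. The adaptive smoothness $\Lambda_{\mathcal H}(f)$ is the least trace of an $H\in\mathcal H$ with $f\in\mathcal F_H$.

**Complexity.** A query at $x$ returns $(f(x),\nabla f(x))$. The last query is the output and must lie in $RB$. Let $\mathrm{Compl}(\mathcal C,\epsilon)$ be the least number of queries with which a randomized method achieves error at most $\epsilon$ over $RB$, with probability at least $1/2$, on every $f\in\mathcal C$. The letters $c,C$ denote positive absolute constants.

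**Theorem 2.1 (the width law).** Fix a spectral norm of size $D$, a matrix $M\succeq0$, and $R,\epsilon>0$. Let
$$k^\star=\min\{k\ge1:\ \omega_k(M)R^2\le\epsilon k^2\}.$$
Then
$$\frac{c\,k^\star}{\sqrt{\log(eD)}}\ \le\ \mathrm{Compl}(\mathcal F_M,\epsilon)\ \le\ C\,k^\star\log^3\Big(eD+\frac{\omega_0(M)R^2}{\epsilon}\Big).$$
One deterministic method, depending only on $\iota$ and $R$, attains the upper bound for all $M$ and $\epsilon$.

The upper bound is Theorem 4.1 with $k=k^\star$; Lemma A.3 gives $L\le\omega_0(M)$ there. The lower bound is trivial for $k^\star=1$. Otherwise it is Theorem 5.1 with $k=k^\star-1$.

**Decaying curvature on a box.** For $M=\operatorname{diag}(\mu_1\ge\dots\ge\mu_d)$, the widths are $\omega_k=\sum_{i>k}\mu_i$ (Pietsch, 1974). Deleting the first $k$ coordinates gives the upper bound. For the lower bound, a vertex of a codimension-$k$ section of the cube has at least $d-k$ coordinates equal to $\pm1$. With $\mu_i=i^{-\gamma}$, fixed $\gamma>1$ and $R=1$, the complexity is $\tilde\Theta(\min\{d,\epsilon^{-1/(1+\gamma)}\})$. The trace bound gives $\epsilon^{-1/2}$ for every $\gamma$.

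**The block size disappears.** Suppose one Hessian dominates all the others, as for convex quadratics and binary logistic regression (GMA, Proposition 4.2). Taking it as $M$ makes $\omega_0(M)$ equal to the standard smoothness $L_{\mathcal H}(f)$. Hence $\tilde O(1+R\sqrt{L_{\mathcal H}(f)/\epsilon})$ queries suffice in every algebra. In one-sided Shampoo geometry, the adaptive constant of such a function can be $d_L$ times larger.

## 3 Localization: between a projection and a centre of gravity

Let $K\subseteq B$ be nonempty, compact and convex. Let $H\succ0$ and $V\in\mathbb R^{n\times d}$. The rows of $V$ will be the stiff directions found so far. Put $G=H+V^\top V$, write $\|h\|_G^2=h^\top Gh$, and define
$$F(x,\xi)=\tfrac12x^\top Hx+\tfrac12\|Vx-\xi\|_2^2,\qquad \psi(\xi)=\min_{x\in K}F(x,\xi),$$
$$\Phi(K,H,V)=\log\int_{\mathbb R^n}e^{-\psi(\xi)}\frac{d\xi}{(2\pi)^{n/2}}.$$
Let $x(\xi)$ be the unique minimizer, and give $\xi$ the log-concave density proportional to $e^{-\psi}$. The *centre* of $(K,H,V)$ is
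$$z=\mathbb E\,x(\xi)\in K.$$
For $n=0$ the integral is evaluation at a point, and $z$ is the point of $K$ of least $H$-norm.

**Lemma 3.1 (the centre).**

(a) $\Phi\ge-\frac12u^\top Hu$ for each $u\in K$. If $n=0$, then $\Phi\le0$.

(b) Shrinking $K$ or increasing $H$ does not increase $\Phi$. Appending a row $v$ to $V$ increases $\Phi$ by at most $\log(1+\|v\|_*)$.

(c) If $K'\subseteq K$ is nonempty, compact and convex, and $\operatorname{dist}_G(z,K')>4$, then $\Phi(K',H,V)\le\Phi(K,H,V)-\frac1{10}$.

*Proof.* Part (a) follows from $0\le\psi(\xi)\le F(u,\xi)$. The monotonicity in (b) is immediate. A new row, with new variable $\xi'$, adds at least $\frac12\operatorname{dist}(\xi',[-\|v\|_*,\|v\|_*])^2$ to $\psi$. Integrating in $\xi'$ gives a factor of at most $1+\sqrt{2/\pi}\,\|v\|_*$.

For (c), project $z$ onto $K'$ in the metric $G$. This gives a vector $a$ with $\|a\|_G=1$ and $\langle Ga,z-u\rangle>4$ for all $u\in K'$.

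*Step 1: the nonlinear part has variance at most one.* Put
$$\zeta=\langle\nabla_xF(x(\xi),\xi),a\rangle=\langle Ga,x(\xi)\rangle-\langle Va,\xi\rangle.$$
The function $(t,\xi)\mapsto\min_{x\in K}F(x-ta,\xi)$ is convex. By Prékopa's theorem, $\varphi(t)=\Phi(K-ta,H,V)$ is concave. Testing the minimum at $x(\xi)$ bounds it by $\psi(\xi)-t\zeta+t^2/2$. Therefore, for a supergradient $s$ of $\varphi$ at zero,
$$\log\mathbb Ee^{t\zeta}\le\varphi(t)-\varphi(0)+t^2/2\le st+t^2/2\qquad(t\in\mathbb R).$$
Expanding at $t=0$ gives $\mathbb E\zeta=s$ and $\operatorname{Var}\zeta\le1$.

*Step 2: a constant fraction of the mass moves.* We have
$$\langle Ga,x(\xi)-z\rangle=(\zeta-\mathbb E\zeta)+\langle Va,\xi-\mathbb E\xi\rangle.$$
By the inequalities of Grünbaum and Chebyshev, this is at least $-2$ with probability at least $1/e-1/4>1/9$. On that event, $\|x(\xi)-u\|_G\ge2$ for all $u\in K'$.

Strong convexity gives $F(u,\xi)\ge\psi(\xi)+\frac12\|u-x(\xi)\|_G^2$ on $K$. Passing to $K'$ therefore raises $\psi$ by at least $2$ on the event and lowers it nowhere. The integral is multiplied by at most $1-(1-e^{-2})/9<e^{-1/10}$. □

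## 4 Learning: one method for every majorant

Rescale so that $R=1$, and let $\mathcal X\subseteq B$ be nonempty, compact and convex. Write $f_y(u)=f(y)+\langle\nabla f(y),u-y\rangle$. The method keeps a point $x\in\mathcal X$ and a lower bound $\underline f\le\min_{\mathcal X}f$. To start, it queries any $x_0\in\mathcal X$, queries a minimizer $x$ of $f_{x_0}$ over $\mathcal X$, and sets $\underline f=f_{x_0}(x)$.

**A phase.** Put $\Delta=f(x)-\underline f$, and stop if $\Delta=0$. Set $\lambda=\underline f+\Delta/2$, $K=\mathcal X$ and $W=I_D/D$. Let $V$ have $n=0$ rows. Repeat the following round.

1. Define $H$ by $h^\top Hh=\operatorname{Tr}(W\iota(h)^2)$, and put $G=H+V^\top V$. Let $z$ be the centre of $(K,H,V)$, and let $\alpha=1/(n+1)$.
2. Query $y=(1-\alpha)x+\alpha z$. Replace $K$ by $\{u\in K:f_y(u)\le\lambda\}$. If this set is empty, set $\underline f=\lambda$ and end the phase.
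3. Let $w$ be the $G$-projection of $z$ onto $K$, and put $\delta=w-z$. If $\|\delta\|_G>4$, the round ends as a *cut round*.
4. Otherwise query $x'=y+\alpha\delta$. Put $\eta=\nabla f(x')-\nabla f(y)$ and $\kappa=\langle\eta,\delta\rangle$.
   - *Descent round*, if $\kappa\le\Delta/8$. Set $x=x'$. End the phase if $f(x)\le\lambda+\Delta/4$.
   - *Learning round*, if $\kappa>\Delta/8$. Append the row $v=5\eta/\kappa$ to $V$, increase $n$ by one, and set
$$W\leftarrow W+W^{1/2}\iota(\delta)^2W^{1/2}.\tag{3}$$

Every query lies in $\mathcal X$.

**Theorem 4.1 (stiff directions cost additively).** Let $\mathcal X\subseteq RB$ be as above, and suppose $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. Let $M$ be a majorant of $f$ along a subspace $E$ of codimension at most $k$, and put $\omega=\max_{h\in E\cap B}h^\top Mh$. For every $\epsilon>0$, the method reaches $f(x)-\underline f\le\epsilon$ within
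$$C\ell^3\Big(k+1+R\sqrt{\omega/\epsilon}\Big)\ \text{ queries},\qquad \ell=\log\Big(eD+\frac{LR^2}{\epsilon}\Big).$$
It is given none of $L,M,E,k,\omega,\epsilon$.

Up to a logarithm, the learning rounds pay for the other two kinds of round, so the task is to count them. Within a phase, let $\delta_t$ and $v_t$ belong to the $t$th learning round.

**Lemma 4.2 (failed steps obey a global budget).** After $n\ge1$ learning rounds, $\operatorname{Tr}W\le1+16n$ and
$$\sum_{t=1}^n\iota(\delta_t)^2\preceq\big(4+\log(17nD)\big)^2I.$$

In the coordinates (2), the blocks $X_iX_i^*/r_i$ of this sum are the global budget of GMA. The blocks $X_i^*X_i/r_i$ add a budget on the opposite side. Accordingly, the learned $H$ is a sum of a left and a right preconditioner, the form familiar from the noncommutative little Grothendieck inequality (Pisier, 2012). Together, the two budgets keep a Gaussian combination of the failed steps within a polylogarithmic multiple of the ball. Their curvature can then be bounded for an arbitrary $M$.

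**Lemma 4.3 (few steps fail).** Under the hypotheses of Theorem 4.1 with $R=1$, any number $n\ge1$ of learning rounds completed in one phase satisfies
$$n\log2\le2k\log\Big(1+\frac{160nL}{\Delta}\Big)+20\big(4+\log(17nD)\big)\sqrt{\frac{\omega\log(en)\log(2eD)}{\Delta}}.\tag{4}$$

Each new row $v_t$ detects a step that the earlier rows barely detect, so it doubles a determinant. The discarded directions affect only $k$ singular values of the matrix involved, and the budget bounds the sum of the rest. Appendix B proves both lemmas and the theorem.

## 5 Hardness: every width is paid

**Theorem 5.1 (a lower bound for each majorant).** For every spectral norm of size $D$, every $M\succeq0$ and every integer $k\ge1$,
$$\mathrm{Compl}(\mathcal F_M,\epsilon)\ \ge\ c\min\Big\{k,\ R\sqrt{\frac{\omega_k(M)}{\epsilon\log(eD)}}\Big\}.$$

A large width supplies many long, $M$-orthogonal vectors in the ball. A random signed sum of $m$ of them has norm $O(\sqrt{m\log(eD)})$, so the ball can hide $m$ signs. We encode the signs in a smoothed maximum. Random offsets prevent a method from querying near many ties at once, and $T$ queries expose at most $2T$ pieces in expectation (Appendix C).

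## 6 The commutant is a second acceleration horizon

Theorem 2.1 reduces the minimax problem under adaptive smoothness to finding the largest width at a given trace. For a well-structured algebra, define
$$p(k)=\min\{\dim_{\mathbb R}P\mathcal KP:\ P\in\mathcal K\text{ an orthogonal projection},\ \operatorname{rank}P\ge k\},$$
with $p(k)=\infty$ for $k>d$. This is the fewest parameters the algebra can have on a corner of rank at least $k$.

**Theorem 6.1 (minimax rates for every algebra).** Let $Q=\Lambda R^2/\epsilon\ge1$, and put
$$k_{\mathcal K}(Q)=\min\big\{k\ge1:\ k\max\{k,p(k)\}\ge Q\big\}.$$
On the ball $\|x\|_{\mathcal H}\le R$,
$$\frac{c\,k_{\mathcal K}(Q)}{\log(ed)}\ \le\ \mathrm{Compl}\big(\{f:\Lambda_{\mathcal H}(f)\le\Lambda\},\epsilon\big)\ \le\ C\,k_{\mathcal K}(Q)\log^3(ed+Q).$$
Let $\mathcal K'$ be the commutant, of real dimension $\sum_iq_in_i^2$. Then
$$k_{\mathcal K}(Q)\le1+\min\big\{Q^{1/2},\ (Q\dim\mathcal K')^{1/3},\ d\big\}.\tag{5}$$
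If all simple components have the same field, size and multiplicity, (5) is an equality up to an absolute factor.

The proof is in Appendix D. Once $T$ passes $\dim\mathcal K'$, the attainable error falls from $\Lambda R^2/T^2$ to $\Lambda R^2\dim\mathcal K'/T^3$, up to logarithms.

*Table 1: Query complexity under adaptive smoothness, up to logarithms. The trace bound is $Q^{1/2}$ in every row.*

| geometry | $\dim\mathcal K'$ | queries |
|---|---|---|
| scalar | $d^2$ | $\min\{Q^{1/2},d\}$ |
| diagonal | $d$ | $\min\{Q^{1/2},d\}$ |
| full blocks on $m$ equal layers | $m$ | $\min\{Q^{1/2},(mQ)^{1/3},d\}$ |
| one-sided Shampoo on $d_L\times d_R$ matrices | $d_R^2$ | $\min\{Q^{1/2},(d_R^2Q)^{1/3},d\}$ |
| full matrix | $1$ | $\min\{Q^{1/3},d\}$ |

In diagonal geometry this horizon coincides with the dimension, which is why it does not appear in the box bounds of GMA.

## 7 Discussion

In a spectral geometry, knowing the majorant saves at most logarithmic factors. Its trace is a convenient upper estimate of its cost, and its widths give the cost itself.

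**What is counted.** These are bounds on oracle queries. Computing the centre requires integrating over a log-concave density, and we make no claim about arithmetic cost. For the worst-case diagonal class, GMA's upper bound remains better by our logarithmic factors.

**Open problems.** (i) Which of the logarithms in Theorem 2.1 are necessary? (ii) Can the width law be attained with iterations as cheap as those of AdaGrad? (iii) What replaces it for balls with no small spectral representation?

## A Auxiliary results

**Theorem A.1 (log-concave functions).** Marginals of log-concave functions are log-concave (Prékopa, 1973). If $\xi$ has a log-concave density, then $\Pr(\langle a,\xi-\mathbb E\xi\rangle\ge0)\ge1/e$ for every $a$ (Grünbaum's inequality; see Lovász & Vempala, 2007).

**Theorem A.2 (matrix series; Tropp, 2012).** Let $Z_t$ be symmetric $D\times D$ matrices, and put $\sigma^2=\|\sum_tZ_t^2\|_{\rm op}$. For independent standard Gaussian or Rademacher variables $g_t$,
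$$\Pr\Big(\Big\|\sum_tg_tZ_t\Big\|_{\rm op}>u\Big)\le2De^{-u^2/(2\sigma^2)}.$$
Integrating the tail gives $\mathbb E\|\sum_tg_tZ_t\|_{\rm op}^2\le2\sigma^2\log(2eD)$.

**Lemma A.3 (cocoercivity along a subspace).** Let $M$ be a majorant of $f$ along $E$, and let $\eta=\nabla f(x)-\nabla f(y)$. Then
$$\langle\eta,h\rangle^2\le\langle\eta,x-y\rangle\,h^\top Mh\qquad(h\in E).$$
If $E=\mathbb R^d$, then $\|\eta\|_*\le\omega_0(M)\|x-y\|$.

*Proof.* Convexity and the majorant give
$$f_y(x-h)\le f_x(x-h)+\tfrac12h^\top Mh,\qquad f_x(y+h)\le f_y(y+h)+\tfrac12h^\top Mh.$$
Their sum reads $2\langle\eta,h\rangle-h^\top Mh\le\langle\eta,x-y\rangle$. Replace $h$ by $th$ and take the discriminant in $t$. For the last claim, maximize over $h\in B$. □

## B Proofs for Section 4

Throughout, $R=1$. Every learning round satisfies
$$\|\delta_t\|\le2,\qquad \operatorname{Tr}\big(W_{t-1}\iota(\delta_t)^2\big)+\sum_{s<t}\langle v_s,\delta_t\rangle^2\le16,\qquad\langle v_t,\delta_t\rangle=5.\tag{6}$$

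### B.1 Proof of Lemma 4.2

*Step 1: the range of the weights.* Put $U_t=W_t-W_{t-1}$. By (3) and (6), $0\preceq U_t\preceq4W_{t-1}$ and $\operatorname{Tr}U_t\le16$. Hence $\operatorname{Tr}W_n\le1+16n$. All the $W_t$ have spectrum in $[a,b]$, where $a=1/D$ and $b=17n$.

*Step 2: resolvents telescope.* For $s>0$, let $S_t(s)=(W_t+sI)^{-1}$. The matrix $Y=S_{t-1}^{1/2}U_tS_{t-1}^{1/2}$ lies between $0$ and $4I$, so $I-(I+Y)^{-1}\succeq Y/5$. Conjugating by $S_{t-1}^{1/2}$ gives
$$S_{t-1}U_tS_{t-1}\preceq5(S_{t-1}-S_t).$$
Therefore, for every Euclidean unit vector $u$,
$$\sum_t\|U_t^{1/2}S_{t-1}(s)u\|_2^2\le5\Big(\frac1{a+s}-\frac1{b+s}\Big)\le\frac{5b}{(a+s)(b+s)}.$$

*Step 3: integrate.* By (3), $u^\top\iota(\delta_t)^2u=\|U_t^{1/2}W_{t-1}^{-1/2}u\|_2^2$. Use $W^{-1/2}=\pi^{-1}\int_0^\infty(W+sI)^{-1}s^{-1/2}\,ds$ and Minkowski's inequality:
$$\Big(\sum_tu^\top\iota(\delta_t)^2u\Big)^{1/2}\le\frac{\sqrt5}\pi\int_0^\infty\sqrt{\frac b{s(a+s)(b+s)}}\,ds.$$
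The intervals $(0,a)$, $(a,b)$ and $(b,\infty)$ contribute at most $2$, $\log(b/a)$ and $2$ to the integral. Since $\sqrt5<\pi$, the lemma follows. □

### B.2 Proof of Lemma 4.3

Let $\Gamma$ have columns $\delta_1,\dots,\delta_n$. Put $A=V\Gamma$, so that $A_{st}=\langle v_s,\delta_t\rangle$.

*Step 1: each round doubles a determinant.* Let $a_s^\top$ be row $s$ of $A$, and put $J_t=I+\sum_{s\le t}a_sa_s^\top$. By (6), $e_t^\top J_{t-1}e_t\le17$ and $\langle a_t,e_t\rangle=5$. Cauchy–Schwarz gives
$$\frac{\det J_t}{\det J_{t-1}}=1+a_t^\top J_{t-1}^{-1}a_t\ge1+\frac{25}{17}>2.$$
Hence the singular values of $A$ satisfy
$$n\log2\le\sum_j\log\big(1+\sigma_j(A)^2\big).\tag{7}$$

*Step 2: bounds on the rows.* The $s$th learning round has $\alpha=1/s$ and $\kappa>\Delta/8$. Also $\|\eta\|_*\le2L$. Thus
$$\|v_s\|_*\le80L/\Delta,\qquad\|A\|_{\rm op}\le160nL/\Delta.\tag{8}$$
Since $\langle\eta,x'-y\rangle=\alpha\kappa$, Lemma A.3 gives
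$$\langle v_s,h\rangle^2\le\frac{200}{s\Delta}\,h^\top Mh\qquad(h\in E).$$
So there are vectors $c_s$ with $\|c_s\|_2^2\le200/(s\Delta)$ and $\langle v_s,h\rangle=\langle c_s,M^{1/2}h\rangle$ on $E$. The matrix $Z$ with rows $c_s^\top$ has $\|Z\|_F^2\le200\log(en)/\Delta$.

*Step 3: discard $k$ directions.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{u:\Gamma u\in E\}$. Then $\operatorname{rank}(I-\Pi)\le k$, so $\sigma_{j+k}(A)\le\sigma_j(A\Pi)$. Moreover $A\Pi=ZM^{1/2}\Gamma\Pi$.

In (7), use (8) for the first $k$ singular values and $\log(1+\sigma^2)\le\sigma$ for the rest. The nuclear norm of a product is at most the product of the Frobenius norms, so
$$n\log2\le2k\log(1+160nL/\Delta)+\|Z\|_F\,\|M^{1/2}\Gamma\Pi\|_F.$$

*Step 4: spend the budget.* Let $g$ be standard Gaussian in $\mathbb R^n$. Since $\Gamma\Pi g\in E$,
$$\|M^{1/2}\Gamma\Pi\|_F^2=\mathbb E\|M^{1/2}\Gamma\Pi g\|_2^2\le\omega\,\mathbb E\|\Gamma\Pi g\|^2\le\omega\,\mathbb E\|\Gamma g\|^2.$$
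The last step is Jensen's inequality, because $(I-\Pi)g$ is centred and independent of $\Pi g$. Theorem A.2 and Lemma 4.2 give
$$\mathbb E\|\Gamma g\|^2\le2\log(2eD)\big(4+\log(17nD)\big)^2.$$
Substituting into Step 3 proves (4). □

### B.3 Proof of Theorem 4.1

The initial gap is at most $2L$. Consider a phase with $\Delta>\epsilon$.

*Step 1: learning rounds.* Lemma 4.3 also applies with $E=\{0\}$, $k=d$ and $\omega=0$. This gives $n\le Cd(\log n+\ell)$, hence $n\le C(d^2+d\ell)$. Since $d\le D^2$, we get $\log n\le C\ell$. Now (4), for the given subspace, yields
$$n\le C\big(k\ell+\ell^2\sqrt{\omega/\Delta}\big).\tag{9}$$
From here on, $n$ denotes the total number of learning rounds in the phase.

*Step 2: descent rounds.* We have $x'=(1-\alpha)x+\alpha w$ and $f_y(w)\le\lambda$. By convexity,
$$f(x')\le f(y)+\langle\nabla f(x'),x'-y\rangle=f_y(x')+\alpha\kappa\le(1-\alpha)f(x)+\alpha\lambda+\alpha\kappa.$$
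While the phase runs, $f(x)>\lambda+\Delta/4$. A descent round therefore lowers $f(x)$ by at least $\alpha\Delta/8\ge\Delta/(8(n+1))$. The phase begins at $f(x)=\lambda+\Delta/2$, so it has at most $2(n+1)$ descent rounds.

*Step 3: cut rounds.* Apply Lemma 3.1. The potential starts at a nonpositive value. While $K$ is nonempty, it stays at least $-\frac12\operatorname{Tr}W\ge-\frac12(1+16n)$. It rises only in learning rounds, each time by at most $\log(1+80L/\Delta)$, by (8). The number of cut rounds is therefore at most
$$10\Big(\tfrac12+8n+n\log(1+80L/\Delta)\Big).$$

*Step 4: sum over phases.* At most one further round finds $K$ empty. Each round makes at most two queries, so the phase ends within $C\ell(n+1)$ queries.

If $K$ becomes empty, then $f>\lambda$ on $\mathcal X$, so the new lower bound is valid. Under either ending, the new gap is at most $3\Delta/4$. There are thus $O(\ell)$ phases with $\Delta>\epsilon$, and their values of $\Delta^{-1/2}$ sum to $O(\epsilon^{-1/2})$. Together with (9), this proves the theorem. □

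## C Proof of Theorem 5.1

Put $\rho=\sqrt{\omega_k(M)}$, $s=\sqrt{2\log(20D)}$ and
$$m=\Big\lfloor\min\Big\{k,\frac{R\rho}{3s\sqrt\epsilon}\Big\}\Big\rfloor.$$
Every method makes at least one query, so we may assume $m\ge2$.

*Step 1: orthogonal directions.* The vectors $M$-orthogonal to at most $k$ given vectors form a subspace of codimension at most $k$. We can therefore choose, one after another, $M$-orthogonal vectors $u_1,\dots,u_m\in B$ with $u_j^\top Mu_j=\rho^2$. Put $z_j(x)=u_j^\top Mx/\rho$. Bessel's inequality gives $\sum_jz_j(h)^2\le h^\top Mh$.

*Step 2: a random objective.* Let $\gamma=R\rho/(3s\sqrt m)$ and $\tau=\gamma/m$. Draw uniform signs $\sigma_j$ and uniform offsets $\beta_j\in[0,\gamma]$, all independently. Define
$$a_j(x)=\sigma_jz_j(x)-\beta_j,\qquad f(x)=\tau\max_{\theta\ge0,\ \sum_j\theta_j=1}\Big\{\langle\theta,a(x)\rangle-\frac\tau2\|\theta\|_2^2\Big\}.$$
As a function of $a$, the maximum is convex and has a $(1/\tau)$-Lipschitz gradient in the Euclidean norm. So $f\in\mathcal F_M$. Moreover,
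$$\max_ja_j-\tau/2\le f/\tau\le\max_ja_j.\tag{10}$$

The maximizer has the form $\theta_j=(a_j-\mu)_+/\tau$, with $\mu\ge\max_ia_i-\tau$. Say that piece $j$ is *seen* at $x$ if
$$a_j(x)\ge\max_{i\ne j}a_i(x)-\tau.$$
If it is not seen, then $f$ agrees near $x$ with the function $f^{(j)}$ obtained by deleting that piece.

Fix a method with $T$ queries, and fix its random seed. Its runs on $f$ and on $f^{(j)}$ make the same queries, up to and including the first query at which $j$ is seen. The run on $f^{(j)}$ is independent of $(\sigma_j,\beta_j)$. Let $J$ be the set of pieces seen during the run on $f$.

*Step 3: few pieces are seen.* When $j$ is first seen, there are two possibilities.

- It is the unique largest piece. This happens for at most $T$ indices in total.
- The difference $a_j-\max_{i\ne j}a_i$ lies in $[-\tau,0]$ at a query of the run on $f^{(j)}$. Conditionally on all other variables, this confines $\beta_j$ to $T$ intervals of length $\tau$. Its probability is at most $T\tau/\gamma=T/m$.

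Hence $\mathbb E|J|\le2T$.

*Step 4: a good output requires many seen pieces.* Let $S$ be the event that the output satisfies $\max_ia_i<-\gamma$. Let $S_j$ be the event that the output $x^{(j)}$ of the run on $f^{(j)}$ satisfies $\max_{i\ne j}a_i<-\gamma$. Then $S\subseteq S_j\cup\{j\in J\}$.

Given $S_j$, we have $\sigma_jz_j(x^{(j)})\ge0$ with probability at least $1/2$. In that case $a_j(x^{(j)})\ge-\gamma$, so the run on $f$ sees $j$ at its last query or earlier. Thus $\Pr(S_j)\le2\Pr(j\in J)$, and $\Pr(S)\le3\Pr(j\in J)$. Averaging over $j$ gives $\Pr(S)\le6T/m$.

*Step 5: a good feasible point exists.* Let
$$x^\star=-\frac{R}{s\sqrt m}\sum_j\sigma_ju_j.$$
Since $\sum_j\iota(u_j)^2\preceq mI$, Theorem A.2 gives $x^\star\in RB$ with probability at least $9/10$. Every piece is at most $-3\gamma$ at $x^\star$. If $x^\star\in RB$ and $S$ fails, then by (10) the error exceeds
$$\tau\gamma=\frac{R^2\rho^2}{9s^2m^2}\ge\epsilon.$$
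Averaged over instances and seeds, the success probability is therefore at most $6T/m+1/10$. Success probability $1/2$ on every instance requires $T\ge m/15$. □

## D Proof of Theorem 6.1

A projection $P\in\mathcal K$ made of $a_i\le b_i$ orthogonal lines in component $i$ has
$$\operatorname{rank}P=\sum_ia_ir_i,\qquad\dim P\mathcal KP=\sum_iq_ia_i^2.\tag{11}$$
If $\sum_ir_i\ge k$, one line from each of at most $k$ components already reaches rank $k$. Thus
$$\sum_ir_i\ge k\quad\Longrightarrow\quad p(k)\le4k.\tag{12}$$

*Step 1: all widths are small.* We claim that every $H\in\mathcal H$ of trace one satisfies
$$\omega_k(H)\le\frac{4k}{\max\{k,p(k)\}}.\tag{13}$$
We have $\omega_k(H)\le1$ always, and $\omega_k(H)=0$ for $k\ge d$. So we may assume $4k<p(k)<\infty$. Then $\sum_ir_i<k$, by (12).

Let $\theta_i$ be the trace of $H$ on component $i$. Fix $0<s<p(k)$, and put
$$a_i=\min\Big\{b_i,\Big\lfloor\sqrt{s\theta_i/q_i}\Big\rfloor\Big\}.$$
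Let $P$ consist of the top $a_i$ eigenlines of $H$ in each component. Since $\sum_iq_ia_i^2\le s<p(k)$, its rank is less than $k$.

Take $h\in B\cap\ker P$. A component with $a_i=b_i$ contributes nothing to $h^\top Hh$. In any other component, the remaining eigenvalues are at most $\theta_i/(r_i(a_i+1))$, and $\|h_i\|_2^2\le n_ir_i$ by (2). Also $\theta_i<q_i(a_i+1)^2/s$. The component therefore contributes at most
$$\frac{n_i\theta_i}{a_i+1}\le\frac{r_i(a_i+1)}s.$$
These contributions sum to at most $2k/s$. Letting $s\uparrow p(k)$ proves (13).

*Step 2: some width is large.* Suppose $2k\le d$. Let $P$ attain $p(2k)$, and write $P^{(i)}$ for its part in component $i$, made of $a_i$ lines. Put
$$H=\sum_i\Big(1+\frac{a_i}{n_i}\Big)P^{(i)},\qquad\text{so that}\qquad\operatorname{Tr}H=\operatorname{rank}P+p(2k).$$
Let $g$ be a centred Gaussian vector whose covariance is the pseudoinverse of $H$. In suitable bases, its $i$th component is an $a_i\times n_i$ matrix $X_i$ with independent real coordinates of variance $n_i/(n_i+a_i)$. Both $\mathbb EX_iX_i^*$ and $\mathbb EX_i^*X_i$ are at most $r_iI$. Hence $\mathbb E\,\iota(g)^2\preceq I$, and Theorem A.2 gives $\mathbb E\|g\|_{\mathcal H}^2\le2\log(2eD)$.

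Let $E$ have codimension at most $k$. Within $\operatorname{range}P$, let $g'$ be the $H$-orthogonal projection of $g$ onto $E\cap\operatorname{range}P$. Then
$$\mathbb E\,g'^\top Hg'\ge\operatorname{rank}P-k\ge\tfrac12\operatorname{rank}P.$$
Since $g-g'$ is centred and independent of $g'$, Jensen's inequality gives $\mathbb E\|g'\|_{\mathcal H}^2\le2\log(2eD)$. Therefore
$$\frac{\omega_k(H)}{\operatorname{Tr}H}\ge\frac{\operatorname{rank}P}{4\log(2eD)\,(\operatorname{rank}P+p(2k))}\ge\frac{k}{4\log(2eD)\max\{2k,p(2k)\}}.\tag{14}$$

*Step 3: the complexity.* Take $k=k_{\mathcal K}(Q)$. By (13), $\omega_k(H)R^2/\epsilon\le4k^2$ for every $H\in\mathcal H$ of trace at most $\Lambda$. Theorem 4.1, with $L\le\Lambda$ and $D\le2d$, gives the upper bound.

The lower bound is trivial if $k_{\mathcal K}(Q)\le2$. Otherwise take $k=\lfloor(k_{\mathcal K}(Q)-1)/2\rfloor$. Then $2k\max\{2k,p(2k)\}<Q$, so in particular $2k\le d$. Scale the matrix of Step 2 to have trace $\Lambda$. By (14),
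$$\frac{\omega_k(H)R^2}{\epsilon}\ge\frac{k^2}{2\log(2eD)}.$$
Theorem 5.1 now requires at least $ck/\log(ed)$ queries.

*Step 4: the commutant.* By (11) and Cauchy–Schwarz,
$$(\operatorname{rank}P)^2\le\dim(P\mathcal KP)\,\dim\mathcal K'.$$
Hence $p(k)\ge k^2/\dim\mathcal K'$, which gives (5).

Finally, suppose there are $m$ identical components with parameters $q,b,n,r$, and let $k\le d$. If $k\le mr$, then $p(k)\le4k$ by (12). Otherwise take $\lceil k/(mr)\rceil\le b$ lines in every component. This gives
$$p(k)\le\frac{4k^2}{mqn^2}=\frac{4k^2}{\dim\mathcal K'}.$$
Thus $\max\{k,p(k)\}$ is within a factor of four of $\max\{k,k^2/\dim\mathcal K'\}$, and (5) is sharp up to an absolute factor. □
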